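# The Price of Hard Coverage Constraints under Temporal Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

An online conformal predictor has hard coverage if its miscoverage count never exceeds $\lfloor\alpha t\rfloor$. For i.i.d. data, Liu (2026) showed that this costs $\Theta(\log T)$, $\Theta(T^{1/3})$, or $\Theta(\sqrt T)$ in cumulative excess set size, according to whether cost is measured at a known final time, at the worst fixed time, or in hindsight. We determine how far independence can be relaxed. For stationary data with $\beta$-mixing coefficients $O(k^{-\gamma})$, we find the exact worst-case order of all three prices for every $\gamma>0$. The i.i.d. rates all survive, without logarithmic loss, precisely when $\gamma\ge2$. Below this threshold the first two prices become $\Theta(T^{(2-\gamma)/(2+\gamma)})$ and $\Theta(T^{1/(1+\gamma)})$, even when the law of the process is known and the central limit theorem holds. A deterministic controller attains every rate without knowing that law. It does use $\gamma$, and for the terminal price we prove that this is unavoidable.

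## 1 Introduction

Online conformal prediction is mostly used on time series, where difficult cases arrive together. Consider a demand forecaster that faces calm days and volatile days. The smallest prediction sets with average miscoverage $\alpha$ can miss more often on volatile days, because coverage is more expensive there. Suppose the forecaster may never have more than $\lfloor\alpha t\rfloor$ misses after $t$ days. A long volatile spell exhausts its unused quota, and it must then enlarge its sets until the spell ends. Saving quota in advance also requires larger sets.

Liu (2026) determined the cost of this *hard coverage constraint* for i.i.d. observations. His controllers are feasible on every stream, but their efficiency rests on independent uniform ranks. We therefore ask: *how much dependence can the data have before hard coverage becomes more expensive, and what is the price beyond that point?*

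A natural guess is that summable mixing coefficients suffice, since they give a central limit theorem for miscoverage counts (Ibragimov, 1962). This guess is wrong. Holding $L$ units of unused quota costs about $L^{-2}$ per round to absorb ordinary fluctuations. Spells longer than $L$ can cost a further $\beta(L)$ per round. The critical decay is therefore $k^{-2}$.

Matching this obstruction raises two difficulties. A threshold that reacts to recent errors is correlated with the next score, so its nominal level no longer describes its cost. The controller must also handle frequent small fluctuations and rare large ones with the same reserve. We delay each threshold by a time proportional to the reserve, and we divide the reserve between weak and strong corrections. Our contributions are as follows.

- We give matching upper and lower bounds for every polynomial mixing rate (Table 1). The lower bounds allow the policy to know the process. The upper bounds use past scores and $\gamma$.
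- Among all decay profiles, polynomial or not, $\beta(k)=O(k^{-2})$ is necessary and sufficient to guarantee the $T^{1/3}$ price.
- Terminal cost cannot adapt to dependence. A policy that is rate-optimal for some $\gamma<2$ pays the same polynomial price on i.i.d. data.

**Table 1.** Optimal orders under the assumptions of Theorem 3. Here $R_t$ is realized excess size, $\mathcal R_t=\mathbb ER_t$, and $\nu\le T$ is a stopping time. The last column agrees with Liu's i.i.d. rates.

| Criterion | $0<\gamma<1$ | $\gamma=1$ | $1<\gamma<2$ | $\gamma\ge2$ |
|---|---|---|---|---|
| (i) $\mathcal R_T$ | $T^{\frac{2-\gamma}{2+\gamma}}$ | $T^{1/3}$ | $T^{\frac{2-\gamma}{2+\gamma}}$ | $\log T$ |
| (ii) $\max_{t\le T}\mathcal R_t$ and $\sup_\nu\mathbb ER_\nu$ | $T^{\frac1{1+\gamma}}$ | $\sqrt T$ | $T^{\frac1{1+\gamma}}$ | $T^{1/3}$ |
| (iii) $\mathbb E\max_{t\le T}R_t$ | $T^{\frac1{1+\gamma}}$ | $\sqrt{T\log T}$ | $\sqrt T$ | $\sqrt T$ |

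## 2 Related Work

**The cost of online coverage.** Adaptive conformal inference controls long-run miscoverage on arbitrary streams (Gibbs and Candès, 2021). Gui, Barber and Ma (2026) and arXiv:2612.42565 study what such control costs in training-conditional coverage. Our constraint, benchmark, criteria and cost decomposition come from Liu (2026). His treatment of delayed labels interleaves $d$ controllers and loses a factor $d^{2/3}$ in prefix cost. Our lag grows with time, so we need a controller that avoids this loss.

**Conformal prediction with dependent data.** Oliveira et al. (2024) bound the coverage loss of split conformal prediction under mixing. Zhai, Cheng and Wu (2026) study coverage fluctuations, including under long memory. These results concern validity. We impose validity on every path and measure its cost.

**Queues and mixing.** The inverse-square relation between control cost and buffer size goes back to Berry and Gallager (2002). Heavy-tailed activity periods are a known cause of buffer overflow (Heath, Resnick and Samorodnitsky, 1997), and our example adapts the infinite-server model of Cox (1984). Our deviation lemma is a Fuk–Nagaev inequality of the kind in Rio (2017, Chapter 6). Using a lag to decouple an online iterate from mixing data is also an established idea (Agarwal and Duchi, 2013).

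## 3 Notation and Problem Setup

**Dependent data.** Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be stationary on a standard Borel space with marginal $D$, and let $\mathcal F_t=\sigma(Z_s:s\le t)$. The coefficient $\beta(k)$ is the total variation distance between the joint law of $(Z_s)_{s\le0}$ and $(Z_s)_{s\ge k}$ and the product of their laws. Replacing the second sequence by an independent copy thus changes the mean of a $[0,1]$-valued function by at most $\beta(k)$. We call this *decoupling*.

Fix $K>0$. Let $\mathcal M_\gamma$ contain the processes with marginal $D$ and $\beta(k)\le Kk^{-\gamma}$ for all $k\ge1$.

**Protocol.** A rule $C$ maps a feature $x$ to a set $C(x)$ of size $\mu(C(x))\le B<\infty$. The family $\mathcal C$ of allowed rules includes the full and empty rules. At round $t\ge1$, a policy chooses $C_t\in\mathcal C$ using $Z_1,\ldots,Z_{t-1}$ and independent randomness. For $\alpha\in(0,1)$, define the miscoverage indicator and the slack by
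$$E_t=\mathbf 1\{Y_t\notin C_t(X_t)\},\qquad G_t=\alpha t-\sum_{s=1}^tE_s .$$

**Definition 1 (Hard coverage).** A policy is *feasible* if $G_t\ge0$ at every round of its horizon, on every stream and for every outcome of its randomization.

**Frontier and price.** Let $m_D(C)$ be the miscoverage of $C$ under $D$. Let $j(q)$ be the infimum of expected size over mixtures of rules with miscoverage $q$. This function is convex and nonincreasing, with $j(1)=0$. Fix a supporting slope $-\lambda$ at $\alpha$, and put $\psi(q)=j(q)-j(\alpha)+\lambda(q-\alpha)\ge0$. Excess size is
$$R_t=\sum_{s=1}^t\mu(C_s(X_s))-tj(\alpha),\qquad \mathcal R_t=\mathbb ER_t .$$
Constants in $\lesssim$ and $O(\cdot)$ may depend on $\alpha,D,\mathcal C,\gamma,K$ and the constants in the assumptions. They do not depend on $T$, the policy, or the member of $\mathcal M_\gamma$.

## 4 Algorithms and Theoretical Guarantees

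### 4.1 Excess set-size decomposition

Define
$$\Lambda(C,(x,y))=\mu(C(x))+\lambda\mathbf 1\{y\notin C(x)\}-j(\alpha)-\lambda\alpha,$$
and let $\bar\Lambda(C)$ be its mean under $D$. Then $\bar\Lambda(C)\ge\psi(m_D(C))\ge0$, and on every path
$$R_t=\lambda G_t+\sum_{s=1}^t\Lambda(C_s,Z_s).\tag{1}$$

The upper bounds use Liu's conditions, which concern only the marginal $D$.

**Assumption 1 (Efficient thresholds).** A fixed real score $\mathsf s$ has a continuous distribution under $D$. For $\tau\in[-\infty,\infty]$, the rule $C_\tau(x)=\{y:\mathsf s(x,y)\le\tau\}$ lies in $\mathcal C$ and satisfies $\bar\Lambda(C_\tau)\le c_+(m_D(C_\tau)-\alpha)^2$.

The lower bounds use Liu's growth condition, together with a group of features on which the optimal rule undercovers.

**Assumption 2 (Curvature and a difficult group).** For some $c_->0$, $\psi(q)\ge c_-(q-\alpha)^2$ on $[0,1]$. A rule $C_*\in\mathcal C$ has miscoverage $\alpha$ and expected size $j(\alpha)$. There is a feature set $A$ of probability $p\in(0,1)$ such that:

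(a) using one rule of $\mathcal C$ on $A$ and another off $A$ gives a rule of $\mathcal C$;

(b) $\theta:=\mathbb P(Y\notin C_*(X)\mid X\in A)-\alpha>0$;

(c) $\mathbb E[\Lambda(C_*,Z)\mid X\in A]\ne0$.

Part (c) is needed only for the factor $\sqrt{\log T}$ at $\gamma=1$. Since $\psi(1)>0$, the assumption implies $\lambda>0$.

**Example.** Let the scale $X$ be uniform on $\{1/2,1\}$. Given $X=x$, let $Y\in[0,1]$ have density $f_x(y)=2(x-y)_+/x^2$. Allow all measurable rules, measure size by length, and take $\alpha<5/8$.

By the Neyman–Pearson lemma, thresholds of $\mathsf s=-f_x(y)$ attain the frontier, which is $j(q)=3/4-\sqrt{5q/8}$ for $q\le5/8$. Both quadratic bounds hold near $\alpha$, and they extend by boundedness and convexity. On $A=\{1\}$, the optimal rule has miscoverage $8\alpha/5$. The conditional mean of $\Lambda(C_*,Z)$ is $x-x^2/(4\lambda)$ plus a constant, and it differs between the two scales because $\lambda>1/2$. Both assumptions therefore hold.

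### 4.2 Calibration algorithm

For $u\in[0,1]$ and $L>0$, let
$$z(L,u)=L\left[2+u^{1/4}-\min\{1,(Lu)^{-1/4}\}\right].$$
This is the displacement of slack that triggers a correction of size $u$. It is continuous and strictly increasing in $u$, lies in $[L,3L]$, and is $3$-Lipschitz in $L$. The last term gives room to weak corrections, with $u$ near $1/L$. The term $u^{1/4}$ gives room to strong ones.

> **Algorithm 1 (Lagged Barrier).** Take widths $L_0=0$ and $L_t\ge1$ for $t\ge1$. Put $\pi(t)=t-\lceil L_t/10\rceil$, and let $\widehat C_0$ be the full rule. At round $t$:
>
> 1. If $G_{t-1}<1$, use the full rule. If $G_{t-1}>7L_{t-1}$, use the empty rule. Call these two cases *overrides*. Otherwise use $\widehat C_{\pi(t)}$.
> 2. Observe $S_t=\mathsf s(Z_t)$ and set $\Delta_t=4L_t-G_t$. Let $u_t=\operatorname{sign}(\Delta_t)\max\{u\in[0,1]:z(L_t,u)\le|\Delta_t|\}$, with $\max\emptyset=0$.
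> 3. With $q=\alpha-u_t$, let $\widehat\tau_t$ be the $\lceil t(1-q)\rceil$-th smallest of $S_1,\ldots,S_t$. Use $+\infty$ if $q\le0$ and $-\infty$ if $q\ge1$. Store $\widehat C_t=C_{\widehat\tau_t}$.

Step 1 makes the algorithm feasible. For $0<\gamma\le2$ we use two schedules:
$$\text{fixed horizon: }L_t=\min\{t,T+1-t\}^{2/(2+\gamma)},\qquad\text{unknown horizon: }L_t=t^{1/(1+\gamma)}.$$

### 4.3 Upper bounds

**Theorem 1 (Upper bounds).** Suppose Assumption 1 holds and $0<\gamma\le2$. Uniformly over $\mathcal M_\gamma$, Algorithm 1 with the fixed-horizon schedule has cost at most of the order in row (i) of Table 1. One infinite run with the unknown-horizon schedule has costs at most of the orders in rows (ii) and (iii).

*Remark.* Beyond mixing, nothing is assumed about the law of $Z_t$ given the past. The full proof is in Appendix A.

**Proof sketch.** A large correction can occur only if the errors of one of a few *fixed* thresholds deviate substantially from their mean. This gives $\mathbb Eu_t^2\lesssim L_t^{-\gamma}$. Because of the lag, decoupling costs another $O(L_t^{-\gamma})$ per round. Hence $\mathcal R_T\lesssim L_T+\sum_{t\le T}L_t^{-\gamma}$.

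### 4.4 Lower bounds

**Theorem 2 (Lower bounds).** Suppose Assumption 2 holds and $0<\gamma<2$. There is a single process in $\mathcal M_\gamma$ on which, for all large $T$, every policy feasible through $T$ satisfies
$$\mathcal R_T\gtrsim T^{(2-\gamma)/(2+\gamma)},\qquad\max_{t\le T}\mathcal R_t\gtrsim T^{1/(1+\gamma)}.$$
If $\gamma=1$, every such policy also satisfies $\mathbb E\max_{t\le T}R_t\gtrsim\sqrt{T\log T}$.

*Remark.* The policy may know the process and $T$. Only the features are dependent: the outcomes are conditionally independent, with the same law of $Y$ given $X$ as under $D$. The full proof is in Appendix B.

**Proof sketch.** Difficult spells of length at least $k$ begin without warning at rate $k^{-1-\gamma}$. Each costs order $k$ unless the slack is already of order $k$. Holding that much slack costs order $k$ at a prefix, and accumulating it costs order $k^2/T$ at the end. Balancing each against $Tk^{-\gamma}$ gives the two exponents.

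### 4.5 Optimal rates

**Theorem 3 (Optimal rates).** Suppose Assumptions 1 and 2 hold. For every $\gamma>0$ and each criterion, both $\sup_{\mathcal M_\gamma}\inf_{\text{feasible}}$ and $\inf_{\text{feasible}}\sup_{\mathcal M_\gamma}$ of the cost have the order in Table 1.

*Proof.* Theorem 1 gives the upper bounds, since $\mathcal M_\gamma\subset\mathcal M_2$ for $\gamma\ge2$. Each class contains the i.i.d. process. For that process, Liu (2026, Theorem 3) shows that $\psi(q)\ge c_-(q-\alpha)^2$ forces every feasible policy to have $\mathcal R_T\gtrsim\log T$, $\max_t\mathcal R_t\gtrsim T^{1/3}$ and $\mathbb E\max_tR_t\gtrsim\sqrt T$ for large $T$. Theorem 2 supplies the remaining entries, because $\max_t\mathcal R_t\le\sup_\nu\mathbb ER_\nu\le\mathbb E\max_tR_t$. ∎

### 4.6 Implications

The next three results are proved in Appendix C. The first removes the restriction to power laws.

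**Corollary 1 (Exact condition for the cube-root price).** Suppose Assumptions 1 and 2 hold, and let $\bar\beta(k)\in(0,1]$ be nonincreasing. Every process with marginal $D$ and $\beta\le\bar\beta$ has optimal expected-prefix cost $O(T^{1/3})$ if and only if $\sup_kk^2\bar\beta(k)<\infty$.

The second explains why the fixed-horizon schedule depends on $\gamma$.

**Theorem 4 (No adaptation of terminal cost).** Suppose Assumption 2 holds and $0<\gamma<2$. For large $T$, a feasible policy with terminal cost $r$ on i.i.d. data satisfies
$$\sup_{\mathcal M_\gamma}\mathcal R_T\gtrsim\min\left\{T^{1/(1+\gamma)},\ T^{1-\gamma/2}(1+r)^{-\gamma/2}\right\}.$$
In particular, worst-case cost $O(T^{(2-\gamma)/(2+\gamma)})$ forces $r\gtrsim T^{(2-\gamma)/(2+\gamma)}$.

The third shows that, for $1<\gamma<2$, the polynomial terminal price is caused by the intermediate quotas.

**Proposition 1 (A final quota alone).** Suppose Assumption 1 holds and $\gamma>1$. A policy that knows $D$ can ensure $G_T\ge0$ on every stream with $\mathcal R_T=O(\log T)$ throughout $\mathcal M_\gamma$.

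## 5 Discussion

A quota checked at every round is sensitive to spells that are too rare to affect a Gaussian limit. As a result, the logarithmic and cube-root prices need quadratic decay of dependence, while the square-root price needs only $\gamma>1$.

**Limitations and future work.** The rates are worst-case orders, and we have not optimized constants. A particular process can be cheaper, since dependence may help prediction. The new lower bounds require a group on which the optimal rule undercovers. We do not know whether one policy can attain the expected-prefix rates for all $\gamma$ at once, or whether strong mixing can replace $\beta$-mixing in Theorem 1.

## A Proof of Theorem 1

### A.1 Probability tools

We use two published results.

- *Berbee's coupling* (Berbee, 1979). Given standard Borel variables $U,V$ and an independent uniform variable, some function $V^*$ of the three has the law of $V$ and is independent of $U$. Moreover, $\mathbb P(V^*\ne V)$ equals the total variation distance between the law of $(U,V)$ and the product law.
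- *Freedman's inequality* (Freedman, 1975). Suppose a martingale starts at zero, has increments bounded by $k$, and has total conditional variance at most $v$. Its absolute value reaches $y>0$ with probability at most $2(ev/(ky))^{y/k}$.

Write $\sigma(x)=1+\sum_{1\le i\le x}\beta(i)$ and
$$h(x,u)=(ux)^{-4}+u^{-4/3}x^{-\gamma}.$$
Consider functions $f_r$ with $|f_r|\le1$ and $\int f_r\,dD=0$. Let $N(s,t)$ be the largest value of $|\sum_{r\in I}f_r(Z_r)|$ over integer intervals $I\subset(s,t]$.

**Lemma 1 (Deviations).**

(a) If $k\ge1$ is an integer and each $f_r$ is an $\mathcal F_{r-2k}$-measurable random function, then
$$\mathbb EN(t-n,t)\lesssim k+\sqrt{n\sigma(k)}+n\beta(k).$$

(b) If the $f_r$ are nonrandom, $b>0$ and $0<u\le1$, then
$$\mathbb P\{N(s,t)\ge b+u(t-s)\text{ for some }s<t\}\lesssim h(b,u).$$

*Proof.* Cut $(t-n,t]$ into blocks of length $k$ and a remainder. Using a fresh uniform variable each time, couple block $i$ with a copy independent of all data through the end of block $i-2$. Each coupling fails with probability at most $\beta(k)$.

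The functions used in block $i$ are determined by the end of block $i-2$. Their sums over the copied blocks therefore form two martingale difference sequences, one for odd $i$ and one for even $i$. Each difference is bounded by $k$. By decoupling, terms at distance $l$ have conditional covariance at most $2\beta(l)$ in absolute value. Each difference thus has conditional variance at most $4k\sigma(k)$.

Let $N_1,N_2$ be the maximal absolute values of the two martingales. Let $N_3$ be $2k$ times the number of failed couplings. Then
$$N(t-n,t)\le2(k+N_1+N_2+N_3),\qquad\mathbb EN_3\le2n\beta(k).$$
Doob's inequality gives (a).

For (b), we first show that
$$\mathbb P\{N(t-n,t)\ge x\}\lesssim h(x,u)\quad\text{whenever }n\le2x/u.\tag{2}$$
This is trivial for $x<32$. Otherwise take $k=\lfloor x/32\rfloor$. The event requires $N_i\ge x/8\ge4k$ for some $i$. Freedman's inequality with $y=4k$ and Markov's inequality bound its probability by a constant times
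$$\left(\frac{\sigma(x)}{ux}\right)^4+\frac{x^{-\gamma}}u.$$
If $\gamma>1$, then $\sigma$ is bounded and (2) follows. If $\gamma\le1$, use $\sigma(x)\lesssim x^{1-3\gamma/4}$ and $\min\{1,y^4\}\le y^{4/3}$.

Finally, for each $s$ there is an $x=2^ib$, $i\ge0$, with $x\le b+u(t-s)<2x$. Apply (2) with $n=\lfloor2x/u\rfloor$, and sum the geometric series over $i$. ∎

### A.2 Deterministic bounds

Put $\delta_t=L_t^{-\gamma/2}$, so that $1/L_t\le\delta_t\le1$. Both schedules have the form $L_t=w_t^a$, where $w_t$ is $1$-Lipschitz and $0<a\le2/(2+\gamma)$. The inequality $|w^a-w'^a|\le w^{a-1}|w-w'|$ gives
$$|L_t-L_s|\le\delta_t|t-s|,\qquad L_t\le\delta_tt.\tag{3}$$
We also have $L_r\ge L_t/2$ for $t/2\le r\le t$. The map $\pi$ is nondecreasing, with $t-\pi(t)\le L_t$, and $\pi(t)\ge t/2$ for $t\ge2$. Moreover, $|\Delta_t-\Delta_{t-1}|\le5$.

At a round $t\ge2$, a full override implies $u_{t-1}=1$, and an empty override implies $u_{t-1}=-1$. On every stream,
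$$0\le G_t\le7L_t+O(1).\tag{4}$$
To prove the upper bound, let $s\le t$ be the last time with $G_s\le7L_s$. If $s<t$, rounds $s+2,\ldots,t$ use the empty rule. Hence $G_t\le7L_s+1-(1-\alpha)(t-s-1)$. Now use $L_s\le L_t+(t-s)^a$ and $a<1$.

### A.3 The size of the corrections

**Lemma 2.** The variable $U_t=\max\{|u_t|,\,|m_D(\widehat C_t)-\alpha|\}$ satisfies $\mathbb EU_t^2\lesssim L_t^{-\gamma}$.

*Proof.* Let $\kappa_0\ge20$ be a constant chosen below, and let $u_*=\min\{\alpha,1-\alpha\}/18$. If $\kappa_0\delta_t>u_*$, the claim follows from $U_t\le1$. Otherwise fix $u\in[\kappa_0\delta_t,u_*]$. Then $L_t\ge20$ and $L_tu\ge1$. Put
$$b=z(L_t,16u)-z(L_t,u)=L_t\left[u^{1/4}+\tfrac12(L_tu)^{-1/4}\right].$$
We have $4uL_t\le b\le\frac32L_t\le ut/2$, where the last step uses (3).

**A good event.** Let $\tau(q)$ be a fixed threshold with miscoverage $q$ under $D$. Consider the four functions $\mathbf 1\{\mathsf s>\tau(q)\}-q$ with $q\in\{\alpha\pm u/2,\ \alpha\pm17u\}$. Let $\Omega$ be the event that each of them satisfies
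$$N(s,t)<b/8+u(t-s)/16\quad\text{for all }0\le s<t.$$
Since $ub\ge\frac12(L_tu)^{3/4}$ and $b\ge L_tu^{1/4}$, Lemma 1(b) gives
$$\mathbb P(\Omega^c)\lesssim h(b,u)\lesssim(\delta_t/u)^3+\delta_t^2u^{-11/6}.\tag{5}$$

Work on $\Omega$. We have $N(0,t)<ut/8$. For every $n\in[t/4,t]$, the empirical miscoverage of $\tau(q)$ on the first $n$ scores therefore differs from $q$ by less than $u/2$. For these $n$ and the four values of $q$,
$$\alpha-u_n\le q-\tfrac u2\ \Rightarrow\ \widehat\tau_n\ge\tau(q),\qquad\alpha-u_n\ge q+\tfrac u2\ \Rightarrow\ \widehat\tau_n\le\tau(q).\tag{6}$$

**A large correction requires a large displacement.** Suppose $u_t\ge16u$. Let $s$ be the last time in $[\lfloor t/2\rfloor,t]$ with $u_s<u$. If there is none, let $s=\lfloor t/2\rfloor$.

In the first case, $\Delta_s<z(L_s,u)\le z(L_t,u)+3\delta_t(t-s)$. In the second case, $t\le2(t-s)$, so (3) and (4) give $|\Delta_s|\lesssim\delta_t(t-s)$. Since $\Delta_t\ge z(L_t,16u)$, in both cases
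$$\Delta_t-\Delta_s\ge b-\kappa_1\delta_t(t-s),\tag{7}$$
with a constant $\kappa_1$ that does not depend on $\kappa_0$.

**The good event prevents that displacement.** For $r\in(s,t]$ we have $u_r\ge u$, so $\Delta_r\ge L_r\ge10$. Since $5\lceil L_r/10\rceil\le L_r$, the process $\Delta$ is nonnegative on $[\pi(r),r]$. Thus $u_{\pi(r)}\ge0$, and round $r$ has no empty override. Also $\pi(r)\ge t/4$.

The rounds in $(s,t]$ with $\pi(r)\le s$ form an initial interval $(s,s']$. Its length is at most $L_{s'}\le L_t+\delta_t(t-s)$. A full override can only remove an error, so (6) gives
$$E_r\le\mathbf 1\{S_r>\tau(\alpha+u/2)\}\ \text{ on }(s,s'],\qquad E_r\le\mathbf 1\{S_r>\tau(\alpha-u/2)\}\ \text{ on }(s',t].$$
Sum these bounds and use the definition of $\Omega$:
$$G_s-G_t\le u(s'-s)-\frac u2(t-s)+\frac b4+\frac u8(t-s).$$
Since $uL_t\le b/4$, it follows that
$$\Delta_t-\Delta_s\le\frac b2+\left(5\delta_t-\frac{3u}8\right)(t-s).$$
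This contradicts (7) once $3\kappa_0/8\ge\kappa_1+5$.

The case $u_t\le-16u$ is symmetric. There $\Delta$ is nonpositive, full overrides are excluded, and (6) bounds the errors from below with the two thresholds exchanged.

**Conclusion.** On $\Omega$ we have $|u_t|<16u$. Applying (6) with $n=t$ and $q=\alpha\pm17u$ gives $U_t\le17u$. Hence (5) bounds $\mathbb P(U_t>17u)$. For $u>u_*$, use the bound at $u_*$, which is $O(\delta_t^2)$. Integration yields
$$\mathbb EU_t^2\lesssim\delta_t^2+\int_{\delta_t}^1u\left[(\delta_t/u)^3+\delta_t^2u^{-11/6}\right]du\lesssim\delta_t^2.\qquad∎$$

### A.4 From corrections to set size

Let $O_t$ indicate an override, and define
$$\xi_t=\Lambda(\widehat C_{\pi(t)},Z_t)-\bar\Lambda(\widehat C_{\pi(t)}),\qquad H_T=\sum_{t=1}^T\left[\bar\Lambda(\widehat C_{\pi(t)})+(B+\lambda)O_t\right].$$
The summands of $H_T$ are nonnegative. By (1), for $t\le T$,
$$R_t\le\lambda G_t+H_T+\sum_{s=1}^t\xi_s.\tag{8}$$
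For $t\ge2$ we have $O_t\le u_{t-1}^2$. Assumption 1 and Lemma 2 therefore give $\mathbb EH_T\lesssim\sum_{t\le T}L_t^{-\gamma}$. For any event $\mathcal B\in\mathcal F_{\pi(t)}$, decoupling gives
$$|\mathbb E[\xi_t\mathbf 1_{\mathcal B}]|\lesssim\beta(t-\pi(t))\lesssim L_t^{-\gamma}.\tag{9}$$

**(i) Terminal cost.** Here $L_T=1$. Equations (4), (8) and (9) give $\mathcal R_T\lesssim\sum_{t\le T}t^{-2\gamma/(2+\gamma)}$. This has order $T^{(2-\gamma)/(2+\gamma)}$ for $\gamma<2$, and order $\log T$ for $\gamma=2$.

**(ii) Prefixes and stopping.** For the unknown-horizon schedule, both $L_T$ and $\sum_{t\le T}L_t^{-\gamma}$ are $O(T^{1/(1+\gamma)})$. Put $d=\lceil L_T/10\rceil$. For a stopping time $\nu\le T$,
$$\sum_{t\le\nu}\xi_t\le(B+\lambda)d+\sum_{t\le T}\xi_t\mathbf 1\{t\le\nu+d\}.$$
Each event on the right lies in $\mathcal F_{\pi(t)}$. Thus (4), (8) and (9) give $\mathbb ER_\nu\lesssim T^{1/(1+\gamma)}$. Fixed times are a special case.

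**(iii) Retrospective cost.** On a dyadic range $[n,2n)$, apply Lemma 1(a) to $\xi_t/(B+\lambda)$ with $k=\lfloor L_n/20\rfloor$. The finitely many ranges with $k=0$ contribute $O(1)$. On each other range, the expected maximal partial sum is
$$O\left(n^{1/(1+\gamma)}+\sqrt{n\,\sigma(n^{1/(1+\gamma)})}\right).$$
This is $O(n^{1/(1+\gamma)})$ for $\gamma<1$, $O(\sqrt{n\log n})$ for $\gamma=1$, and $O(\sqrt n)$ for $\gamma>1$. Sum over the dyadic ranges and use (8). ∎

## B Proof of Theorem 2

### B.1 Episode processes

Let $D_1$ and $D_0$ be $D$ conditioned on $X\in A$ and $X\notin A$. Let $\ell\ge1$ be an integer random variable, put $\rho(k)=\mathbb E(\ell-k)_+$, and assume $\rho(1)\le1/4$.

At each $s\in\mathbb Z$, start an *episode* with length $\ell_s\sim\ell$ and label $I_s\sim\operatorname{Bernoulli}(p)$, all independent. It covers rounds $s,\ldots,s+\ell_s-1$. Almost surely, finitely many episodes cover each round. Let $J_t$ be the label of the earliest episode covering $t$. Independently draw all $Z_t^0\sim D_0$ and $Z_t^1\sim D_1$, and set $Z_t=Z_t^{J_t}$.

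This process is stationary. Its marginal is $D$, because labels are independent of lengths. Its mixing coefficients satisfy
$$\beta(k)\le2\rho(k).\tag{10}$$
Indeed, rebuild $(Z_t)_{t\ge k}$ using only episodes that start after time $0$. The result is independent of $(Z_t)_{t\le0}$. It differs from the original only if an episode started by time $0$ covers $k$, which has probability at most $\sum_{i\ge k}\mathbb P(\ell>i)=\rho(k)$. The joint law and the product law are therefore both within $\rho(k)$ of the same law.

Call round $s$ *fresh* if no earlier episode covers it. This has probability at least $1-\rho(1)\ge3/4$.

### B.2 The cost of an episode

Let $\Lambda_i(C)$ be the mean of $\Lambda(C,\cdot)$ under $D_i$, and let $a_i=m_{D_i}(C_*)$. Apply the inequality $\bar\Lambda\ge c_-(m_D-\alpha)^2$ to the rule that equals $C$ on group $i$ and $C_*$ elsewhere. Since $\bar\Lambda(C_*)=0$, we obtain
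$$\Lambda_i(C)-\Lambda_i(C_*)\ge c_0\,(m_{D_i}(C)-a_i)^2,\qquad c_0=c_-\min\{p,1-p\}.\tag{11}$$

Fix a feasible policy. Given all episodes, the history and $C_t$, the observation $Z_t$ has law $D_{J_t}$. Put
$$v_t=a_{J_t}-m_{D_{J_t}}(C_t),\qquad\Psi=\mathbb E\sum_{t=1}^Tv_t^2.$$
We have $\mathbb E\Lambda_{J_t}(C_*)=0$ and $\mathbb Ea_{J_t}=\alpha$. Equations (1) and (11) and Cauchy–Schwarz then give, for $t\le T$,
$$\mathcal R_t\ge\lambda\mathbb EG_t,\qquad\mathcal R_T\ge c_0\Psi,\qquad\mathbb EG_t=\sum_{s=1}^t\mathbb Ev_s\le\sqrt{T\Psi}.\tag{12}$$

**Lemma 3.** For every integer $1\le k\le T/2$,
$$\Psi\ge\frac{p\theta^2}4\,k\,\mathbb P(\ell\ge k)\sum_{1\le s\le T/2}\mathbb P(s\text{ is fresh},\ G_{s-1}\le\theta k/2).$$
In particular, $\max_{t\le T}\mathbb EG_t\le\theta k/8$ implies $\Psi\gtrsim Tk\,\mathbb P(\ell\ge k)$.

*Proof.* Let $\mathcal B_s$ be the event that $s$ is fresh, $G_{s-1}\le\theta k/2$, $I_s=1$ and $\ell_s\ge k$. The last two conditions are independent of the first two.

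On $\mathcal B_s$, all rounds in $[s,s+k)$ have label $1$. Feasibility allows at most $\alpha k+\theta k/2$ errors among them. The event $\mathcal B_s$ is determined by the episodes and the history before $s$, so $\mathbb E[E_t\mid\mathcal B_s]=\alpha+\theta-\mathbb E[v_t\mid\mathcal B_s]$ on this window. Therefore
$$\sum_{t=s}^{s+k-1}\mathbb E[v_t\mid\mathcal B_s]\ge\frac{\theta k}2,\qquad\text{and hence}\qquad\sum_{t=s}^{s+k-1}\mathbb E[v_t^2\mid\mathcal B_s]\ge\frac{\theta^2k}4.$$
No later round of the window is fresh. On each path, the windows for which $\mathcal B_s$ occurs are thus disjoint, and their contributions add. The last claim follows from Markov's inequality, which makes each probability in the sum at least $1/2$. ∎

### B.3 The three bounds

Take $\mathbb P(\ell\ge k)=\varepsilon k^{-1-\gamma}$ for $k\ge2$, with $\varepsilon=\gamma\min\{1/4,K/2\}$. Then $\rho(k)\le\varepsilon k^{-\gamma}/\gamma$. Hence $\rho(1)\le1/4$, and (10) places the process in $\mathcal M_\gamma$.

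**Terminal cost.** Choose $k=2+\lceil8\sqrt{T\Psi}/\theta\rceil\lesssim\sqrt{T(1+\Psi)}$. If $k>T/2$, then $1+\Psi\gtrsim T$. Otherwise (12) and Lemma 3 give
$$\Psi\gtrsim Tk^{-\gamma}\gtrsim T^{1-\gamma/2}(1+\Psi)^{-\gamma/2}.$$
In both cases $1+\Psi\gtrsim T^{(2-\gamma)/(2+\gamma)}$, and $\mathcal R_T\ge c_0\Psi$ gives the claim.

**Expected prefixes.** Let $P=\max_{t\le T}\mathcal R_t$ and $k=2+\lceil8P/(\lambda\theta)\rceil$. By (12) and Lemma 3, either $k>T/2$ or $P\gtrsim Tk^{-\gamma}$. Both alternatives give $1+P\gtrsim T^{1/(1+\gamma)}$.

**Retrospective cost at $\gamma=1$.** Assumption 2(c) and $\bar\Lambda(C_*)=0$ give $\Lambda_i(C_*)=\kappa(i-p)$ for some $\kappa\ne0$. By (1) and (11),
$$R_T\ge\kappa\sum_{t=1}^T(J_t-p)+\sum_{t=1}^T\left[\Lambda(C_t,Z_t)-\Lambda_{J_t}(C_t)\right].$$
The second sum is a martingale with bounded increments, so its mean absolute value is $O(\sqrt T)$.

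Given the lengths, the first sum is a linear combination of the independent centered variables $I_s-p$. Deleting terms cannot increase its mean absolute value. For $T\ge4$, it follows that $\mathbb E|\sum_t(J_t-p)|\ge\mathbb E|V|$, where
$$V=\sum_{1\le s\le T/2}\ell_s\mathbf 1\{s\text{ is fresh},\ \ell_s\le\sqrt T\}\,(I_s-p).$$
Let $m_2=\mathbb E[\ell^2;\ell\le\sqrt T]\asymp\log T$. Freshness of $s$ is independent of $\ell_s$, so $\mathbb EV^2\gtrsim Tm_2$. Conditioning on the lengths also gives
$$\mathbb EV^4\le3\,\mathbb E\Big(\sum_{s=1}^T\ell_s^2\mathbf 1\{\ell_s\le\sqrt T\}\Big)^2\le3T^2(m_2^2+m_2).$$
By Hölder's inequality, $\mathbb E|V|\ge(\mathbb EV^2)^{3/2}/(\mathbb EV^4)^{1/2}\gtrsim\sqrt{T\log T}$. The positive part of a centered variable has half its mean absolute value, so $\mathbb E(R_T)_+\gtrsim\sqrt{T\log T}$. Finally, $R_1\ge-B$ gives $\max_tR_t\ge(R_T)_+-B$. ∎

## C Proofs for Section 4.6

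### C.1 Proof of Corollary 1

Sufficiency is Theorem 1 with $\gamma=2$. For necessity, choose increasing integers $k_i$, $i\ge1$, with $k_i^2\bar\beta(k_i)\ge16^i$. Set
$$\mathbb P(\ell=k_i)=\frac{2^{-i}\bar\beta(k_i)}{4k_i},$$
and put the remaining mass at $1$. Then $\rho(k)\le\bar\beta(k)/4$, so $\beta\le\bar\beta$ by (10).

Take $T_i=\lceil8^{-i}k_i^3\rceil\ge2k_i$. By (12) and Lemma 3, the expected-prefix cost $P$ of any policy feasible through $T_i$ satisfies
$$P\ge\lambda\theta k_i/8\qquad\text{or}\qquad P\gtrsim T_i2^{-i}\bar\beta(k_i)\ge k_i.$$
Hence $P\gtrsim2^iT_i^{1/3}$, and the optimal cost is not $O(T^{1/3})$. ∎

### C.2 Proof of Theorem 4

The i.i.d. process is the episode process with $\ell\equiv1$. On it, (12) gives $r\ge0$ and $\mathbb EG_t\le\sqrt{Tr/c_0}$. Set
$$k=\left\lceil\max\left\{T^{1/(1+\gamma)},\ \frac8\theta\sqrt{T(1+r)/c_0}\right\}\right\rceil.$$
If $k>T/2$ and $T$ is large, then $r\gtrsim T$, and the i.i.d. process itself proves the claim.

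Otherwise let $\ell=k$ with probability $\varepsilon k^{-1-\gamma}$, where $\varepsilon=\min\{1/4,K/2\}$, and let $\ell=1$ with the remaining probability. Then $\rho(i)\le\varepsilon i^{-\gamma}$, so the process lies in $\mathcal M_\gamma$.

Fix $s\le T/2$. With probability at least $1-T\varepsilon k^{-1-\gamma}\ge3/4$, no long episode starts in $[2-k,s-1]$. Given this event, $s$ is fresh and $Z_1,\ldots,Z_{s-1}$ are i.i.d. from $D$. Markov's inequality then gives $G_{s-1}\le\theta k/2$ with conditional probability at least $3/4$. Lemma 3 and (12) yield $\mathcal R_T\gtrsim Tk^{-\gamma}$, which is the stated bound. The last assertion follows by rearranging, since $1/(1+\gamma)>(2-\gamma)/(2+\gamma)$. ∎

### C.3 Proof of Proposition 1

We correct past deviations on a halving schedule, in the spirit of Jasin (2014), with a lag of one epoch. Assume $T\ge1/\alpha$. Put $r_0=T$ and $r_i=\lfloor r_{i-1}/2\rfloor$, stopping at zero. Epoch $i$ has $n_i=r_{i-1}-r_i$ rounds. There are $O(\log T)$ epochs, with $n_i\le n_{i-1}\le3n_i$ and $n_i\le r_i+1$.

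In epoch $i$, propose the population threshold with miscoverage $q_i$, where $q_i$ is $\alpha-\eta_{i-2}/n_i$ clipped to $[0,1]$. Here $\eta_i$ is the number of proposal errors in epoch $i$ minus $n_iq_i$, and $\eta_{-1}=\eta_0=0$. Issue the proposals until the error count reaches $\lfloor\alpha T\rfloor$, and full sets afterwards. This ensures $G_T\ge0$.

The level $q_i$ is fixed at least $n_i$ rounds before its epoch. Decoupling and $\gamma>1$ give
$$\mathbb E\eta_i^2\le4n_i\sigma(n_i)+n_i^2\beta(n_i)\lesssim n_i.$$
The expected sum of $\Lambda$ over the proposals of epoch $i$ is therefore at most
$$c_+\mathbb E\eta_{i-2}^2/n_i+O(n_i\beta(n_i))=O(1).$$
Also $\Xi=1+\sum_i\eta_i^2/n_i$ has mean $O(\log T)$.

The clipping residual $\zeta_i=n_i(q_i-\alpha)+\eta_{i-2}$ is at most $|\eta_{i-2}|$ in absolute value, and it vanishes unless $|\eta_{i-2}|>n_i\min\{\alpha,1-\alpha\}$. Thus $\sum_i|\zeta_i|\lesssim\Xi$. After epoch $i$, the proposals' error count minus $\alpha(T-r_i)$ equals
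$$\eta_i+\eta_{i-1}+\sum_{l\le i}\zeta_l=O\left(\Xi+\sqrt{n_i\Xi}\right).$$
At the last epoch this is $O(\Xi)$, so (1) shows that the proposals have expected excess size $O(\log T)$.

If the quota is reached in epoch $i$, the same display gives $\alpha r_i-1\lesssim\Xi+\sqrt{(r_i+1)\Xi}$, so $r_i\lesssim\Xi$. At most $2r_i+1$ proposals are replaced by full sets. They add $O(\mathbb E\Xi)=O(\log T)$ to the expected cost. ∎
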